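# Constant Regret, Partial Monitoring, and the Choice of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the learner does not see the outcome, but only a signal whose distribution may depend on its own action. Under full information, the regret can be bounded independently of the horizon exactly when the loss is mixable, and the optimal bound is logarithmic in the number $k$ of experts. No corresponding criterion was known under partial monitoring. We give one for all games with finitely many outcomes and signals and a compact set of actions. Constant regret is achievable if and only if a series $\Gamma$ of one-round coefficients is finite. The optimal constant then lies between $\Gamma\log k$ and $\Gamma k$, up to universal factors, and both orders occur. When the signal does not depend on the action, we find the optimal constant exactly, and the Shannon entropy attains it. In general the Shannon entropy cannot even certify that the regret is bounded. For example, if the square loss is used and the outcome is revealed with probability equal to the forecast, the optimal regret is of order $\sqrt k$.

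## 1 Introduction

How fast one can learn depends on the curvature of the loss and on the quality of the feedback. Each of these is well understood separately. This paper concerns their interaction at the fastest rate, where the regret does not grow with the number of rounds $T$.

When outcomes are observed, the answer is given by *mixability* [1, 2]. An $\eta$-mixable loss admits regret $\eta^{-1}\ln k$ against $k$ experts, and the best $\eta$ is found by comparing the curvature of the Bayes risk with that of the Shannon entropy [3]. Reid et al. [4] defined mixability relative to other entropies. Mhammedi and Williamson [5] proved, under smoothness assumptions, that this yields neither new losses nor better bounds.

In *partial monitoring* [6, 7] the learner receives only a signal. Games with finitely many actions and outcomes have been classified: the minimax regret is $0$, or of order $\sqrt T$, $T^{2/3}$ or $T$ [8, 9]. Lattimore [10] determined the regret up to subpolynomial factors for finitely many actions and infinitely many outcomes. For infinite action sets, where curvature matters [11], the classification is open. Nontrivial games with constant regret belong to this case.

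Two general tools apply there: the *information ratio* [12, 9, 13] and the *decision-estimation coefficient* [14]. The known upper and lower bounds in terms of them are separated by factors that grow with $T$, so they do not tell bounded regret from unbounded regret. Particular feedback models have also been studied, among them noisy observations [15] and limited advice, for which Saad and Blanchard [16] obtained constant regret. To our knowledge, the question of which pairs of a loss and a feedback mechanism admit constant regret has remained open.

**Contributions.** We answer this question. We attach to each game a series $\Gamma$, whose $n$th term is the regret paid per unit of evidence when one expert is favoured over another at odds $4^n:1$. Constant regret is achievable if and only if $\Gamma<\infty$ (Theorem 8). The whole series is needed: there is a game with bounded terms and unbounded regret.

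The main step is a reduction from $k$ experts to two (Theorem 7). Under full information one can run a tournament of two-expert algorithms. This fails under partial monitoring, because each match needs its own exploratory actions. We show that $k$ experts nevertheless cost at most $O(k)$ times as much as two in every game, and that this order cannot be improved.

We then determine the dependence on $k$ for two classes of feedback. If the signal does not depend on the action, the optimal regret is an explicit multiple of $\ln k$ (Theorem 10). If the actions are ordered by how informative they are, we determine it within a factor of two (Theorem 11). Every power of $k$ with exponent strictly between $0$ and $1$ occurs in a game with binary outcomes (Theorem 12).

**Layout.** In §2 we describe losses and feedback. In §3 we define mixability under partial monitoring and characterize constant regret. In §4 we study the dependence on the number of experts. We close with limitations and open questions. Apart from the short proof of Theorem 8, all proofs are in the appendices.

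**Notation.** We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. The probability simplices on $[k]$ and on a finite set $\mathcal Y$ are $\Delta_k$ and $\Delta_{\mathcal Y}$, and $\operatorname{ri}$ denotes relative interior. For a nonnegative vector $m$, the sum of its entries is $|m|$. The Shannon entropy is $\mathrm S(\pi)=-\sum_j\pi_j\ln\pi_j$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Table 1 lists the main symbols.

## 2 Losses and Feedback

A *game* has a finite outcome set $\mathcal Y$, a finite signal set $\Sigma$ and an action set $\mathcal A$. An action $a$ has a loss vector $\ell(a)\in\mathbb R^{\mathcal Y}$. When the outcome is $y$, it produces the signal $s$ with probability $W_a(s\mid y)$.

**Assumption 1.** *$\mathcal A$ is a nonempty compact metric space, and $\ell(a)$ and $W_a$ are continuous in $a$.*

We assume no convexity or differentiability. The numerical constants in §3 do not depend on the game.

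**Definition 2 (Excess Risk).** For $m\in\mathbb R_+^{\mathcal Y}$, the *Bayes risk* and the *excess risk* are
$$\underline L(m)=\min_{a\in\mathcal A}\langle m,\ell(a)\rangle,\qquad r(m,a)=\langle m,\ell(a)\rangle-\underline L(m).$$
An action with $r(m,a)=0$ is a *Bayes action* for $m$.

The action $a$ maps $m$ to the measure $m^a(s)=\sum_y m(y)W_a(s\mid y)$ on signals. We measure how well $a$ separates $P,Q\in\Delta_{\mathcal Y}$ by the squared Hellinger distance
$$h_a(P,Q)=\sum_{s\in\Sigma}\Big(\sqrt{P^a(s)}-\sqrt{Q^a(s)}\Big)^2 .$$
Put $h^{(0)}_a=h_a$. For $d\ge1$, let $h_a^{(d)}(P,Q)$ be the same sum restricted to signals with $Q^a(s)\le4^{-d}P^a(s)$. These are the signals that give strong evidence against $Q$.

## 3 Mixability in the Game of Prediction with Partial Monitoring

There are $k\ge2$ experts. In round $t$ the environment chooses advice $a^t_1,\dots,a^t_k\in\mathcal A$ and a hidden outcome $y^t$, as functions of the past actions and signals. The learner sees the advice and draws an action $a^t$. To avoid questions of measurability, we take its distribution to be finitely supported. The learner then observes only a signal $s^t\sim W_{a^t}(\cdot\mid y^t)$. The minimax regret is
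$$R_T(k)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \max_{j\in[k]}\ \mathbb E\sum_{t=1}^T\big(\ell_{y^t}(a^t)-\ell_{y^t}(a^t_j)\big).$$
The game admits *constant regret* with $k$ experts if $R(k):=\sup_TR_T(k)$ is finite.

### 3.1 $(\Phi,\delta)$-Mixability and the Minimax Regret

An *entropy* is a continuous concave function $\Phi:\Delta_k\to[0,\infty)$. We write $\|\Phi\|$ for its maximum, and extend it to $\mathbb R^k_+$ by $\Phi(c\pi)=c\Phi(\pi)$ for $c\ge0$.

A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of elements of $\mathbb R_+^{\mathcal Y}$. It is an unnormalized joint law of the comparator expert and the outcome. Its total mass is $|\mu|$ and its *prior* is $\pi(\mu)=(|\mu_j|)_{j\in[k]}$. After action $a$ and signal $s$, its unnormalized posterior is $\mu^a(s)=(\mu_j^a(s))_{j\in[k]}$. Define
$$r(\mu,a)=\sum_{j}r(\mu_j,a),\qquad I_\Phi(\mu,a)=\Phi(\pi(\mu))-\sum_s\Phi(\mu^a(s)).$$
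For $\Phi=\mathrm S$ and $|\mu|=1$, the second quantity is the mutual information between the expert and the signal.

**Definition 3 ($(\Phi,\delta)$-Mixability).** Let $\delta\ge0$. The game is *$(\Phi,\delta)$-mixable* if every configuration $\mu$ has an action $a$ with
$$r(\mu,a)\le I_\Phi(\mu,a)+\delta|\mu|. \tag{1}$$
For $\delta=0$ we call it *$\Phi$-mixable*.

This is a Bayesian counterpart of generalized mixability [4], and an additive form of the generalized information ratio [9, 13]. If the entropy may be chosen freely, it captures the minimax regret.

**Theorem 4.** *Let $k\ge2$.*

1. *If the game is $(\Phi,\delta)$-mixable and $\epsilon>0$, then a single strategy has regret at most $\|\Phi\|+T\delta+\epsilon$ for all $T$.*
2. *For each $T$, the game is $(\Phi,R_T(k)/T)$-mixable for some entropy $\Phi$ with $\|\Phi\|\le R_T(k)$.*
3. *$R(k)=\min\{\|\Phi\|:\text{the game is $\Phi$-mixable}\}$, where $\min\varnothing=\infty$.*

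Part 1 is a version of exploration by optimization [13]. Part 2 uses the recursive structure of repeated games with incomplete information [17]. Theorem 4 does not yet decide whether the regret is bounded, since it quantifies over all concave functions of $k$ variables. We remove this quantifier next.

### 3.2 A Characterization of Constant Regret

For $n\ge0$, let
$$c_n=\sup_{P,Q\in\operatorname{ri}\Delta_{\mathcal Y}}\ \inf_{a\in\mathcal A}\ \frac{r(P,a)+4^{-n}r(Q,a)}{h_a(P,Q)} .$$
This is the price of evidence when the odds against $Q$ are $4^n:1$. The environment can drive the odds through every scale and charge each price in turn. We show that, under a regularity condition, constant regret is achievable if and only if
$$\boxed{\ \sum_{n\ge0}c_n<\infty.\ } \tag{2}$$
In general, one signal may carry the odds across many scales, and the learner must be credited with the prices that it skips.

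**Definition 5 (The Series $\Gamma$).** For $N\ge0$, set $\gamma^N_n=0$ for $n>N$. For $n=N,\dots,0$, set
$$\gamma_n^N=\sup_{P,Q\in\operatorname{ri}\Delta_{\mathcal Y}}\ \inf_{a\in\mathcal A}\ \frac{\Big(r(P,a)+4^{-n}r(Q,a)-\sum_{d\ge1}\gamma^N_{n+d}\,h_a^{(d)}(P,Q)\Big)_+}{h_a(P,Q)} .$$
Let $\Gamma=\sup_N\sum_n\gamma^N_n$. If the recursion produces an infinite value, set $\Gamma=\infty$.

**Theorem 6.** *In every game, $\Gamma/264\le R(2)\le25\,\Gamma$.*

The next result passes from two experts to any number. Its second statement applies at all horizons, whether or not the regret is bounded.

**Theorem 7.** *In every game and for all $k\ge2$,*
$$\lfloor\log_2k\rfloor\,R(2)\le R(k)\le2000\,k\,R(2).$$
*Moreover, for all horizons $T$ and $\tau$,*
$$R_T(k)\le\Big(2000\,k+60\,\frac T\tau\log_2(8k)\Big)R_\tau(2).$$

We can now state the main result.

**Theorem 8.** *The following are equivalent:*

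1. *the game admits constant regret for some $k\ge2$;*
2. *the game admits constant regret for every $k\ge2$;*
3. *$\Gamma<\infty$.*

*Furthermore,*
$$\frac{\Gamma\,\lfloor\log_2k\rfloor}{264}\le R(k)\le50000\,\Gamma k .$$

*Proof.* Substituting the bounds of Theorem 6 into the first statement of Theorem 7 gives the display. For each $k\ge2$, the display shows that $R(k)$ is finite exactly when $\Gamma$ is. ∎

For many games the credits in Definition 5 can be dropped. Let $\kappa\ge1$. Call a game *$\kappa$-regular* if at least one of the following holds:

- (a) $W_a(s\mid y)\le\kappa W_a(s\mid y')$ for all $a,s,y,y'$;
- (b) $r(Q,a)\le\kappa\big(r(P,a)+r(\tfrac{P+Q}2,a)\big)$ for all $a$ and all $P,Q\in\Delta_{\mathcal Y}$.

Condition (a) restricts only the feedback, and (b) only the loss. For the square loss, a forecast $x\in\Delta_{\mathcal Y}$ has excess risk $\|x-P\|_2^2$, so (b) holds with $\kappa=5$ under any feedback.

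**Corollary 9.** *In every game, $\Gamma\le\sum_nc_n$. In a $\kappa$-regular game, $\sum_nc_n\le\kappa\Gamma$, so constant regret is equivalent to (2).*

The sequence $(c_n)$ is nonincreasing, and $c_0$ is a two-point analogue of the decision-estimation coefficient. Appendix D gives a regular game with $c_0<\infty$ and $R(2)=\infty$.

## 4 The Dependence on the Number of Experts

### 4.1 Passive Feedback and the Optimality of $\mathrm S$

The feedback is *passive* if $W_a=W$ for all $a$. We then write $PW$ for the law of the signal under $P$.

**Theorem 10.** *Suppose that the feedback is passive. Let $\lambda_*$ be the least $\lambda\ge0$ for which*
$$P\mapsto\lambda\,\mathrm S(PW)-\underline L(P)$$
*is concave on $\Delta_{\mathcal Y}$, with $\lambda_*=\infty$ if there is none. Then $R(k)=\lambda_*\ln k$ for every $k\ge2$. If the game is $\Phi$-mixable, then $\Phi\ge\lambda_*\mathrm S$ on $\operatorname{ri}\Delta_k$.*

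For a noiseless channel, this is the curvature formula of [3] together with the optimality of the Shannon entropy [1, 5]. As in [5], the lower bound places the experts close to a point where the Bayes risk is too curved.

For example, take the loss $(a-y)^2$ with $a\in[0,1]$ and $y\in\{0,1\}$, and flip each observation with probability $\xi<1/2$. Comparing second derivatives gives $R(k)=\ln k/\big(2(1-2\xi)^2\big)$.

### 4.2 Ordered Feedback and the Failure of $\mathrm S$

The feedback is *ordered* if, for any two actions, the channel of one is the channel of the other followed by a Markov kernel. This covers censored observations, and actions that control the probability of seeing the outcome.

When $R(2)<\infty$, there is a pointwise least entropy $V$ on $\Delta_2$ for which the game is mixable (Lemma 16). We abbreviate $V(w,1-w)$ to $V(w)$.

**Theorem 11.** *Suppose that $R(2)<\infty$. Then $R(k)\ge\frac12kV(1/k)$. If the feedback is ordered, then also $R(k)\le kV(1/k)$.*

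Consider the following version of apple tasting [18] with a proper loss. Let $\mathcal Y=\{0,1\}$, $\mathcal A=[0,1]$, $b\ge0$ and $\beta>0$. The loss is
$$\ell_0(a)=\int_0^at^{b+1}\,dt,\qquad\ell_1(a)=\int_a^1(1-t)\,t^b\,dt .$$
The learner sees the outcome with probability $a^\beta$, and a blank otherwise. We call this the *inspection game*. For $b=0$ the loss is $(a-y)^2/2$.

**Theorem 12.** *The inspection game admits constant regret if and only if $\beta\le b+1$. In that case*
$$R(k)=\Theta\big(k^{\beta/(b+2)}\big),$$
*with constants depending on $b$ and $\beta$. The game is not $\lambda\mathrm S$-mixable for any $\lambda$, even with two experts.*

Take $b=0$ and $\beta=1$, so that a case is inspected with the probability forecast for it. Then $R(k)=\Theta(\sqrt k)$. In contrast, any bound obtained from Theorem 4(1) with a multiple of the Shannon entropy is $\Omega(T^{1/3}/\ln T)$, already for $k=2$ (Appendix C.7).

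The linear growth allowed by Theorem 7 is attained as well.

**Proposition 13.** *For each $k\ge2$ there is a game with $R(2)\le6$ and $R(k)\ge k/25$.*

## 5 Discussion and Future Work

We characterized the partial monitoring games that admit constant regret. Two experts decide the question, as they do under full information. Unlike under full information, the optimal entropy depends on the game, and the optimal regret ranges from logarithmic to linear in $k$.

Several restrictions should be noted. The general lower bounds use environments that react to past actions and signals. We do not know whether $\Gamma<\infty$ is necessary against oblivious environments. The guarantees hold in expectation against each fixed expert, and bounds in probability may require a different criterion. Theorem 7 uses the fact that experts may recommend any action available to the learner. Assumption 1 excludes unbounded losses. Finally, the strategy of Theorem 4 solves a minimax problem in every round, and we make no claim about its computational cost.

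**Table 1: The main symbols.**

| Symbol | Description |
|---|---|
| $\underline L$, $r$ | Bayes risk and excess risk (Definition 2) |
| $h_a$, $h_a^{(d)}$ | Squared Hellinger distance between signal laws, and its restrictions (§2) |
| $R_T(k)$, $R(k)$ | Minimax regret, and its supremum over horizons (§3) |
| $I_\Phi$ | Expected decrease of the entropy $\Phi$ (§3.1) |
| $c_n$, $\Gamma$ | Prices of evidence, and their corrected sum (§3.2) |
| $V$ | Least two-expert entropy for which the game is mixable (§4.2) |

## A Notation and Preliminaries

**Excess risk.** The Bayes risk is positively homogeneous and superadditive. Hence $r(\cdot,a)$ is positively homogeneous and subadditive. Let $\mu$ be a configuration, let $P=\sum_j\mu_j$, and let $\bar a$ be a Bayes action for $P$. Then
$$r(\mu,a)=r(P,a)+r(\mu,\bar a),\qquad r(\mu,\bar a)=\underline L(P)-\sum_j\underline L(\mu_j). \tag{3}$$

**Information.** An entropy is continuous and superadditive on $\mathbb R_+^k$. It follows that $I_\Phi\ge0$, and that passing the signal through a Markov kernel cannot increase $I_\Phi$. The map $\Phi\mapsto I_\Phi$ is linear and vanishes on linear functions.

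Both sides of (1) are homogeneous in $\mu$ and continuous in $(\mu,a)$. Since $\mathcal A$ is compact, it suffices to check (1) for configurations with positive entries, normalized in any convenient way.

**Hellinger distance.** We have $h_a=2-2\sum_s\sqrt{P^a(s)Q^a(s)}\le2$. The function $h_a(P,\cdot)$ is convex, and $\sqrt{h_a}$ satisfies the triangle inequality. For the entropy $G(w_1,w_2)=\sqrt{w_1w_2}$,
$$I_G\big((w_1P,w_2Q),a\big)=\tfrac12\sqrt{w_1w_2}\;h_a(P,Q). \tag{4}$$

For $P,Q\in\operatorname{ri}\Delta_{\mathcal Y}$, let $\Lambda=Q^a(s)/P^a(s)$ with $s\sim P^a$. Then
$$\mathbb E\Lambda=1,\qquad h_a=\mathbb E(\sqrt\Lambda-1)^2=2(1-\mathbb E\sqrt\Lambda),\qquad\Pr(\Lambda\le4^{-d})\le4h^{(d)}_a\quad(d\ge1). \tag{5}$$
The sequence $h_a^{(d)}$ is nonincreasing in $d$. Since $\Lambda\ge\min_yQ(y)/P(y)$, it vanishes beyond an index that does not depend on $a$. Each $h_a^{(d)}$ is upper semicontinuous in $a$, because each of its terms is a continuous nonnegative function times the indicator of a closed set.

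**Concave functions.** We use two facts from [19, Theorems 10.9 and 10.3]. A uniformly bounded sequence of concave functions on $\operatorname{ri}\Delta_k$ has a subsequence converging uniformly on compact subsets. A bounded concave function on $\operatorname{ri}\Delta_k$ has a continuous concave extension to $\Delta_k$.

## B Technical Lemmas

The first lemma replaces an unknown entropy by an explicit one at a point of contact, as is done with test functions in the theory of viscosity solutions.

**Lemma 14.** *Let $\Phi,\Phi_0$ be entropies, and let $\pi$ minimize $\Phi-\Phi_0$ over $\Delta_k$. If $\pi(\mu)=\pi$, then $I_\Phi(\mu,a)\le I_{\Phi_0}(\mu,a)$ for all $a$.*

*Proof.* By homogeneity, $(\Phi-\Phi_0)(\mu^a(s))\ge|\mu^a(s)|\,(\Phi-\Phi_0)(\pi)$. Sum over $s$, using $\sum_s|\mu^a(s)|=1$. ∎

**Lemma 15.** *Suppose that the game is $(\Psi,\delta)$-mixable for an entropy $\Psi$ on $\Delta_2$. Then all $P,Q\in\Delta_{\mathcal Y}$ have an action $a$ with*
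$$r(P,a)+r(Q,a)\le13\,\|\Psi\|\,h_a(P,Q)+5\delta .$$

*Proof.* Let $\Phi_0=10\|\Psi\|G$. The function $\Psi-\Phi_0$ is at most $-4\|\Psi\|$ at $(\frac12,\frac12)$. It is at least $-4\|\Psi\|$ wherever a coordinate is at most $\frac15$. So it has a minimizer $\pi$ with $\pi_1,\pi_2\ge\frac15$.

Apply (1) to $(\pi_1P,\pi_2Q)$. By Lemma 14 and (4), the resulting action satisfies
$$\tfrac15\big(r(P,a)+r(Q,a)\big)\le\tfrac52\|\Psi\|\,h_a(P,Q)+\delta .\qquad∎$$

**Lemma 16.**

1. *If $R(2)<\infty$, there is a least entropy $V$ on $\Delta_2$ for which the game is $V$-mixable. It is symmetric, and $V(\frac12)=\|V\|=R(2)$.*
2. *Suppose that the game is $\Phi$-mixable for an entropy on $\Delta_k$. Then $R(2)<\infty$. For $\pi,\pi'\in\Delta_k$ with disjoint supports and $w\in[0,1]$,*
$$\Phi(w\pi+(1-w)\pi')\ge V(w)+w\Phi(\pi)+(1-w)\Phi(\pi'). \tag{6}$$

*Proof.* (1) By Theorem 4, whose proof does not use this appendix, the game is mixable for at least one entropy on $\Delta_2$. Let $V$ be the infimum of all such entropies. It is nonnegative, concave and upper semicontinuous on a segment, and hence continuous.

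Given $\mu$ and $\epsilon>0$, choose one such entropy $\Psi$ with $\Psi(\pi(\mu))\le V(\pi(\mu))+\epsilon$. Since $V\le\Psi$, we have $I_\Psi(\mu,\cdot)\le I_V(\mu,\cdot)+\epsilon$. Thus $\min_a[r(\mu,a)-I_V(\mu,a)]\le\epsilon$, and the game is $V$-mixable. Exchanging the experts shows that $V$ is symmetric. Its maximum is therefore at $\frac12$, and equals $R(2)$ by Theorem 4(3).

(2) The function
$$\Psi(w_1,w_2)=\Phi(w_1\pi+w_2\pi')-w_1\Phi(\pi)-w_2\Phi(\pi')$$
is an entropy. Given a two-expert configuration $m=(m_1,m_2)$, put $\mu_j=\pi_jm_1+\pi'_jm_2$. Disjointness gives $r(\mu,a)=r(m,a)$, and by construction $I_\Phi(\mu,a)=I_\Psi(m,a)$. So the game is $\Psi$-mixable. Hence $R(2)<\infty$ and $\Psi\ge V$. ∎

Say that a sequence $\gamma$ of nonnegative reals satisfies $(C_n)$ if, for all $P,Q\in\operatorname{ri}\Delta_{\mathcal Y}$,
$$\min_{a}\Big[r(P,a)+4^{-n}r(Q,a)-\sum_{d\ge0}\gamma_{n+d}\,h_a^{(d)}(P,Q)\Big]\le0 .$$
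By Appendix A the sum has finitely many nonzero terms, and the minimum is attained. Given the later terms, $\gamma_n^N$ is therefore the least nonnegative value for which $(C_n)$ holds. Call $\gamma$ *feasible* if it is summable and satisfies $(C_n)$ for every $n$.

**Lemma 17.** *$\Gamma=\min\{\sum_n\gamma_n:\gamma\text{ is feasible}\}$, where $\min\varnothing=\infty$.*

*Proof.* Let $\gamma$ be feasible, with tails $\tau_n=\sum_{m\ge n}\gamma_m$. Summation by parts gives
$$\sum_{d\ge0}\gamma_{n+d}h^{(d)}_a=\tau_nh_a^{(0)}-\sum_{d\ge1}\tau_{n+d}\big(h_a^{(d-1)}-h_a^{(d)}\big).$$
So $(C_n)$ is preserved if $\tau_n$ is held fixed and the later tails are decreased.

We show by downward induction that the tails of $\gamma^N$ satisfy $\tau^N_n\le\tau_n$. This is clear for $n>N$. Suppose that it holds for all indices above $n$. Then the value $\tau_n-\tau_{n+1}^N\ge0$, followed by $\gamma^N_{n+1},\gamma^N_{n+2},\dots$, satisfies $(C_n)$. By minimality, $\gamma_n^N\le\tau_n-\tau^N_{n+1}$, as required. Hence $\Gamma\le\tau_0$.

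Conversely, let $\Gamma<\infty$. A subsequence of $(\gamma^N)_N$ converges termwise to some $\gamma$, and $\sum_n\gamma_n\le\Gamma$ by Fatou's lemma. For fixed $n,P,Q$, the bracket in $(C_n)$ converges uniformly in $a$. So $\gamma$ is feasible. ∎

**Lemma 18.** *If $\gamma$ is feasible, the game is $\Psi$-mixable for an entropy $\Psi$ on $\Delta_2$ with*
$$\|\Psi\|\le25\sum_m\gamma_m,\qquad\Psi(1-w,w)\le50\sum_m\gamma_m\min(1,4^mw).$$

*Proof.* Define
$$\psi_m(w_1,w_2)=\frac{4^mw_1w_2}{w_1+4^mw_2},\qquad\Psi(w_1,w_2)=25\sum_{m\ge0}\gamma_m\big(\psi_m(w_1,w_2)+\psi_m(w_2,w_1)\big).$$
Each $\psi_m$ is an entropy bounded by $\min(w_1,4^mw_2)$. So the series converges uniformly on $\Delta_2$, and both bounds follow.

By symmetry, it suffices to check (1) for $\mu=(P,uQ)$ with $P,Q\in\operatorname{ri}\Delta_{\mathcal Y}$ and $0<u\le1$. Choose $n$ with $4^{-n-1}<u\le4^{-n}$. For $d\ge0$, put $x=4^{n+d}u\in(4^{d-1},4^d]$. Since $\mathbb E\Lambda=1$,
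$$I_{\psi_{n+d}}(\mu,a)=\mathbb E\Big[\frac x{1+x}+\frac{x(\Lambda-1)}{(1+x)^2}-\frac{x\Lambda}{1+x\Lambda}\Big]=\mathbb E\,\frac{x^2(\Lambda-1)^2}{(1+x)^2(1+x\Lambda)} .$$

If $d=0$, then $x/(1+x)\ge\frac15$ and $1+x\Lambda\le(1+\sqrt\Lambda)^2$. The last integrand is then at least $(\sqrt\Lambda-1)^2/25$.

If $d\ge1$ and $\Lambda\le4^{-d}$, then $x/(1+x)\ge\frac12$ and $1+x\Lambda\le2$. The integrand is then at least $(\sqrt\Lambda-1)^2/8$.

Thus $I_\Psi(\mu,a)\ge\sum_{d\ge0}\gamma_{n+d}h_a^{(d)}(P,Q)$. Since $u\le4^{-n}$, condition $(C_n)$ gives (1). ∎

## C Proofs of Results in the Main Body

### C.1 Proof of Theorem 4

**Part 1.** Let
$$\mathcal Z=\{z\in\mathbb R^k:\langle\pi,z\rangle\ge\Phi(\pi)\text{ for all }\pi\in\Delta_k\}.$$
This is a convex subset of $\mathbb R_+^k$. A continuous concave function is the infimum of its affine majorants, so $\inf_{z\in\mathcal Z}\langle w,z\rangle=\Phi(w)$ on $\mathbb R^k_+$. The learner maintains a vector $z\in\mathcal Z$, with all coordinates initially equal to $\|\Phi\|$.

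Fix $z$ and the advice $a_1,\dots,a_k$ in round $t$. For a *plan* $\omega=(a,(z^s)_{s\in\Sigma})\in\mathcal A\times\mathcal Z^\Sigma$, define $F^\omega\in\mathbb R^{[k]\times\mathcal Y}$ by
$$F^\omega_{j,y}=\ell_y(a)-\ell_y(a_j)+\sum_sW_a(s\mid y)\,z_j^s-z_j .$$
For a configuration $\mu$ of mass one,
$$\langle\mu,F^\omega\rangle\le r(\mu,a)+\sum_s\langle\mu^a(s),z^s\rangle-\Phi(\pi(\mu)).$$
Minimizing over the $z^s$ and then over $a$, we get $\inf_\omega\langle\mu,F^\omega\rangle\le\delta$ from (1).

It follows that some finite convex combination of the $F^\omega$ has all coordinates below $\delta+\epsilon2^{-t}$. Otherwise a separating hyperplane would give a $\mu$ of mass one with $\langle\mu,F^\omega\rangle\ge\delta+\epsilon2^{-t}$ for all $\omega$. Plans with the same action can be merged by averaging.

The learner draws a plan from this combination, plays its action, and replaces $z$ by $z^s$ on seeing $s$. For every $j$ and every outcome, the expected regret of the round plus the expected change in $z_j$ is at most $\delta+\epsilon2^{-t}$. Summing over rounds and using $z_j\ge0$ proves the claim.

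**Part 2.** For a $t$-round strategy $\mathcal L$, let $z_j(\mathcal L)$ be the supremum over environments of its expected regret to expert $j$. This is nonnegative, since the environment can repeat one outcome and have every expert recommend the best action for it. Put $U_0=0$ and
$$U_t(w)=\inf_{\mathcal L}\langle w,z(\mathcal L)\rangle .$$
This is an infimum of linear functions with bounded nonnegative coefficients, and so is an entropy. Also $\|U_T\|\le R_T(k)$.

Fix $\mu$ and a $t$-round strategy $\mathcal L$. In the first round, let expert $j$ recommend a Bayes action $a_j$ for $\mu_j$. Let $\mathcal L^{a,s}$ be the continuation of $\mathcal L$ after this advice, action $a$ and signal $s$. The environment can react to $(a,s)$, so for all $j$ and $y$,
$$z_j(\mathcal L)\ge\mathbb E_a\Big[\ell_y(a)-\ell_y(a_j)+\sum_sW_a(s\mid y)\,z_j(\mathcal L^{a,s})\Big].$$
Multiplying by $\mu_j(y)$, summing, and taking the infimum over $\mathcal L$ gives
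$$U_t(\pi(\mu))\ge\min_a\Big[r(\mu,a)+\sum_sU_{t-1}(\mu^a(s))\Big]. \tag{7}$$

Let $\delta=R_T(k)/T$ and
$$\Phi(w)=\min_{0\le t\le T}\big[U_t(w)+(T-t)\delta|w|\big].$$
The term $t=0$ shows that $\|\Phi\|\le R_T(k)$. The term $t=T$ is no larger than the term $t=0$, so the minimum at $\pi(\mu)$ is attained at some $t\ge1$. For the action given by (7),
$$\Phi(\pi(\mu))\ge r(\mu,a)+\sum_sU_{t-1}(\mu^a(s))+(T-t)\delta|\mu|\ge r(\mu,a)+\sum_s\Phi(\mu^a(s))-\delta|\mu| .$$
This is (1).

**Part 3.** Part 1 gives $R(k)\le\|\Phi\|$ whenever the game is $\Phi$-mixable. Conversely, let $R(k)<\infty$, and let $\Phi_T$ be the entropies of Part 2. By Appendix A, a subsequence converges uniformly on compact subsets of $\operatorname{ri}\Delta_k$ to an entropy $\Phi$ with $\|\Phi\|\le R(k)$.

Let $\mu$ have positive entries. For signals of positive probability, $\mu_j^a(s)/\mu_i^a(s)\ge\min_y\mu_j(y)/\mu_i(y)$. So all normalized posteriors lie in one compact subset of $\operatorname{ri}\Delta_k$. Along the subsequence, $I_{\Phi_T}(\mu,a)\to I_\Phi(\mu,a)$ uniformly in $a$. Since $R_T(k)/T\to0$, the game is $\Phi$-mixable. ∎

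### C.2 Proof of Theorem 6

Lemmas 17 and 18 and Theorem 4 give $R(2)\le25\Gamma$.

For the converse, assume that $R(2)<\infty$, and let $\varphi(u)=V(1,u)$. This function is concave and nonnegative on $[0,\infty)$, and hence nondecreasing. Its increments $\sigma_n=\varphi(4^{-n})-\varphi(4^{-n-1})$ satisfy
$$\sum_{n\ge0}\sigma_n\le\varphi(1)=2R(2),\qquad\sigma_n\le4\sigma_{n+1},$$
the second by concavity. By Lemma 17, it suffices to show that $(132\,\sigma_n)_n$ is feasible.

Fix $n$, and put $t=4^{-n}$ and $\lambda=11\sigma_n$. For $x\ge0$, define
$$f(x)=\varphi(\max(x,t))+\lambda\big(\sqrt{x/t}-3\big)^2 .$$
To the right of $t$, the slope of $\varphi$ is at most $4\sigma_n/(3t)$. Hence $f(9t)\le\varphi(t)+\lambda$. Outside $[4t,16t]$ we have $f\ge\varphi(t)+\lambda$. So $f$ has a global minimizer $u\in[4t,16t]$.

Given $P,Q\in\operatorname{ri}\Delta_{\mathcal Y}$, apply $V$-mixability to $(P,uQ)$. Since $u\ge t$, we get an action $a$ with
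$$r(P,a)+t\,r(Q,a)\le\mathbb E\big[\varphi(u)-\varphi(\max(u\Lambda,t))\big]+\mathbb E\big(\varphi(t)-\varphi(u\Lambda)\big)_+ . \tag{8}$$

Using $f(u)\le f(u\Lambda)$ and (5), the first expectation is at most
$$\lambda\,\mathbb E\Big[\frac ut(\Lambda-1)-6\sqrt{\frac ut}\,(\sqrt\Lambda-1)\Big]=3\lambda\sqrt{\frac ut}\;h_a\le132\,\sigma_nh_a .$$

Using $u\ge4t$ and (5), the second expectation is at most
$$\sum_{m\ge n}\sigma_m\Pr(u\Lambda<4^{-m})\le\sum_{d\ge1}\sigma_{n+d-1}\Pr(\Lambda\le4^{-d})\le16\sum_{d\ge1}\sigma_{n+d}\,h^{(d)}_a .$$
Substituting both bounds into (8) gives $(C_n)$. ∎

### C.3 Proof of Theorem 7

**Lower bound.** We may assume that $R(k)<\infty$. Take an optimal $\Phi$ in Theorem 4(3). By (6) with $w=\frac12$ and induction on $i$, the value of $\Phi$ at the uniform distribution on any $2^i$ experts is at least $iR(2)$. Take $i=\lfloor\log_2k\rfloor$.

**Upper bounds.** Suppose that the game is $(\Psi,\delta)$-mixable with two experts, and put $R=\|\Psi\|$. Let $K$ be the power of two with $k\le K<2k$. Define an entropy for $k$ experts by
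$$\Phi(w)=12\sum_{j=1}^k\Big[\Psi(|w|,Kw_j)+104R\sqrt{K|w|w_j}\Big].$$
The square-root term is the Tsallis entropy familiar from bandit problems [20]. We have
$$\|\Phi\|\le12R\big(k+K+104\sqrt{Kk}\big)\le2000\,kR .$$
We will show that the game is $(\Phi,60\,\delta\log_2(8k))$-mixable. Both upper bounds then follow from Theorem 4(1), on taking $\Psi$ from Theorem 4(3), or from Theorem 4(2) with horizon $\tau$.

Fix $\mu$ with positive entries and mass one. Write $\mu_j=\pi_jP_j$ with $P_j\in\Delta_{\mathcal Y}$, and let $P=\sum_j\mu_j$. Let $\bar a$ be a Bayes action for $P$, and put $B=r(\mu,\bar a)$. By (4), $I_\Phi(\mu,a)=12J(a)$, where
$$J(a)=\sum_j\Big[I_\Psi\big((P,K\mu_j),a\big)+52R\sqrt{K\pi_j}\;h_a(P,P_j)\Big].$$

We decompose $B$ along a tree of two-expert problems. Each problem contains a share of $P$, which controls the cost of its solution under $P$.

*Step 1: the tree.* Take a complete binary tree with $2K$ leaves. Assign $n_j=\lceil K\pi_j\rceil$ leaves to expert $j$. This is possible because $\sum_jn_j\le2K$. For a leaf $c$ assigned to $j$, set $x_c=K\pi_j/n_j\le1$ and $Q_c=P_j$. For an unassigned leaf, set $x_c=0$ and $Q_c=P$.

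Let $i(v)$ be the height of a node $v$, with leaves at height $0$. Identify $v$ with the set of leaves below it, and define
$$\nu_v=\sum_{c\in v}(P+x_cQ_c).$$
Split $\nu_v=\nu_v'+\nu_v''$ as follows. At an internal node, the two parts are the measures of its children. At a leaf $c$, they are $P$ and $x_cQ_c$. The measure at the root is $3KP$.

*Step 2: one action for each node.* We claim that each node $v$, of height $i$, has an action $a_v$ with
$$\varepsilon_v:=r(\nu'_v,a_v)+r(\nu''_v,a_v)\le2^{i/2}J(a_v)+5\cdot2^i\delta . \tag{9}$$

There are three kinds of leaves.

- At an unassigned leaf, take $\bar a$.
- At a leaf of an expert with $n_j=1$, the two parts are $(P,K\mu_j)$, of total mass at most $2$. Here (9) follows from $(\Psi,\delta)$-mixability.
- At a leaf of an expert with $n_j\ge2$, we have $K\pi_j>1$. Here (9) follows from Lemma 15 applied to $P$ and $P_j$.

Now let $i\ge1$. Both parts have mass in $[2^{i-1},2^i]$. Let $\hat\nu'$ and $\hat\nu''$ be their normalizations. By the triangle inequality and convexity, every action $a$ satisfies
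$$h_a(\hat\nu',\hat\nu'')\le2h_a(P,\hat\nu')+2h_a(P,\hat\nu'')\le2^{2-i}\sum_{c\in v}x_c\,h_a(P,Q_c).$$
Lemma 15, applied to $\hat\nu'$ and $\hat\nu''$ and multiplied by $2^i$, gives an action with
$$\varepsilon_v\le52R\sum_{c\in v}x_c\,h_{a_v}(P,Q_c)+5\cdot2^i\delta .$$
The leaves in $v$ assigned to expert $j$ have total weight $\sum x_c$ at most $\min(2^i,K\pi_j)\le2^{i/2}\sqrt{K\pi_j}$. This proves (9).

*Step 3: bounding $B$.* By (3), $\varepsilon_v\ge\underline L(\nu_v)-\underline L(\nu'_v)-\underline L(\nu''_v)$. These differences telescope over the tree:
$$\sum_v\varepsilon_v\ge\underline L(3KP)-2K\underline L(P)-K\sum_j\underline L(\mu_j)=KB. \tag{10}$$

*Step 4: the cost of $a_v$ under $P$.* Let $B_v=\sum_{c\in v}x_c\,r(Q_c,\bar a)$. The $B_v$ at any one height sum to $KB$. By subadditivity of $r$,
$$\varepsilon_v\ge r(\nu_v,a_v)\ge\langle\nu_v,\ell(a_v)-\ell(\bar a)\rangle\ge2^{i(v)}r(P,a_v)-B_v . \tag{11}$$
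The last step uses $\langle Q_c,\ell(a_v)-\ell(\bar a)\rangle\ge-r(Q_c,\bar a)$.

*Step 5: averaging.* Give node $v$ the weight $2^{i(v)/2}$. There are $2K2^{-i}$ nodes at height $i$, and $\sum_{i\ge0}2^{-i/2}<3.5$. So the total weight $Z$ lies in $[2K,7K]$. By (3), (11) and (10),
$$\sum_v2^{i(v)/2}r(\mu,a_v)\le ZB+\sum_v2^{-i(v)/2}(\varepsilon_v+B_v)\le10.5\,KB+\sum_v\varepsilon_v\le12\sum_v\varepsilon_v .$$
There are at most $\log_2(8k)$ heights. By (9), the right-hand side is therefore at most
$$\sum_v2^{i(v)/2}\cdot12J(a_v)+60\,\delta\cdot2K\log_2(8k).$$
Since $Z\ge2K$, some node satisfies $r(\mu,a_v)\le I_\Phi(\mu,a_v)+60\,\delta\log_2(8k)$. ∎

### C.4 Proof of Corollary 9

Since $\gamma_n^N\le c_n$, we have $\Gamma\le\sum_nc_n$. For the converse, assume that $\Gamma<\infty$, and take a feasible $\gamma$ with sum $\Gamma$.

Under (a), $\Lambda\ge1/\kappa$, so $h_a^{(d)}=0$ for $d>\log_4\kappa$. Thus $c_n\le\sum_{0\le d\le\log_4\kappa}\gamma_{n+d}$. Summing gives $\sum_nc_n\le(1+\log_4\kappa)\Gamma\le\kappa\Gamma$.

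Under (b), apply $(C_n)$ to $P$ and $M=(P+Q)/2$. Here $h_a^{(d)}(P,M)=0$ for $d\ge1$, and $h_a(P,M)\le h_a(P,Q)/2$. The resulting action satisfies
$$r(P,a)+4^{-n}r(Q,a)\le(1+\kappa)\big(r(P,a)+4^{-n}r(M,a)\big)\le\tfrac{1+\kappa}2\,\gamma_n\,h_a(P,Q).$$
Hence $c_n\le\kappa\gamma_n$. ∎

### C.5 Proof of Theorem 10

Let $\mu_j=\pi_jP_j$ have total mass one, and let $P=\sum_j\mu_j$. By symmetry of mutual information, and by (3),
$$I_{\mathrm S}(\mu,a)=\mathrm S(PW)-\sum_j\pi_j\mathrm S(P_jW),\qquad\min_ar(\mu,a)=\underline L(P)-\sum_j\pi_j\underline L(P_j). \tag{12}$$
If $\lambda_*<\infty$, Jensen's inequality shows that the game is $\lambda_*\mathrm S$-mixable. Hence $R(k)\le\lambda_*\ln k$.

Now let the game be $\Phi$-mixable, and let $0\le\lambda<\lambda_*$. The continuous function $F(P)=\lambda\mathrm S(PW)-\underline L(P)$ is not concave. So there is a segment $(Q_t)_{t\in[0,1]}$ in $\Delta_{\mathcal Y}$ on which
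$$f(t)=F(Q_t)-(1-t)F(Q_0)-tF(Q_1)$$
has a negative minimum. Let $t_0\in(0,1)$ be the smallest minimizer.

Suppose that $\Phi-\lambda\mathrm S$ has a negative minimum, at $\pi$. Since $\Phi\ge0$, the point $\pi$ is not a vertex; say $\pi_1,\pi_2>0$. For small $\epsilon>0$, put
$$t_1=t_0-\epsilon\pi_2,\qquad t_2=t_0+\epsilon\pi_1,\qquad t_j=t_0\ \ (j>2),$$
and let $\mu_j=\pi_jQ_{t_j}$. Then $\sum_j\mu_j=Q_{t_0}$. By (1), Lemma 14 and (12), we have $f(t_0)\ge\sum_j\pi_jf(t_j)$. This is impossible, because $f(t_j)\ge f(t_0)$ for all $j$ and $f(t_1)>f(t_0)$.

Thus $\Phi\ge\lambda\mathrm S$ for all $\lambda<\lambda_*$. Theorem 4(3) now gives $R(k)\ge\lambda_*\ln k$. ∎

### C.6 Proof of Theorem 11

**Lower bound.** Let the game be $\Phi$-mixable, and let $f_j$ be the value of $\Phi$ at the uniform distribution on $[j]$. By (6),
$$jf_j\ge jV(1/j)+(j-1)f_{j-1}\qquad(2\le j\le k).$$
Since $V$ is nondecreasing on $[0,\frac12]$, we get $kf_k\ge V(1/k)\sum_{j=2}^kj\ge\frac12k^2V(1/k)$. Apply Theorem 4(3).

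**Upper bound.** Let $\Phi(\pi)=\sum_jV(\pi_j)$, so that $\|\Phi\|=kV(1/k)$. Fix $\mu$, and let $P$ and $\bar a$ be as in (3). Then $I_\Phi(\mu,a)=\sum_jI_j(a)$, where $I_j(a)=I_V((\mu_j,P-\mu_j),a)$.

By $V$-mixability and (3), each $j$ has an action $a_j$ with
$$r(P,a_j)+r(\mu_j,\bar a)\le I_j(a_j).$$
Let $a$ be the most informative of $a_1,\dots,a_k$. Then $I_j(a_j)\le I_j(a)$ for all $j$, and $r(P,a)\le\sum_jr(P,a_j)$. Summing over $j$ and using (3) gives $r(\mu,a)\le I_\Phi(\mu,a)$. ∎

### C.7 Proof of Theorem 12

Identify a distribution with the probability $p$ of outcome $1$. Then
$$r(p,a)=\int_p^a(t-p)\,t^b\,dt,\qquad h_a(p,q)=a^\beta\Big[(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Big].$$
The feedback is ordered. Below, $c$ denotes positive constants depending only on $b$.

**Upper bound for $\beta\le b+1$.** Let $\alpha=1-\beta/(b+2)\in(0,1)$. Fix $u=4^{-n}$ and $p,q\in(0,1)$. Put
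$$M=\max(p,q),\qquad\theta=\tfrac12u^{1/(b+2)},\qquad a=\max(p,\theta q).$$
Then $a\ge\theta M$, and $a$ lies between $p$ and $q$. Hence $r(q,a)\le M^b(p-q)^2/2$.

If $a=p$, then $r(p,a)=0$. Otherwise $p<q/2$, and
$$r(p,a)\le(\theta q)^{b+2}/2\le uM^b(p-q)^2/2 .$$
Also, since $\beta-1\le b$,
$$h_a(p,q)\ge(\theta M)^\beta\,\frac{(p-q)^2}{4M}\ge\tfrac14\theta^\beta M^b(p-q)^2 .$$
Therefore $c_n\le4u\theta^{-\beta}=2^{\beta+2}4^{-\alpha n}$, and the sequence $(2^{\beta+2}4^{-\alpha n})_n$ is feasible. Lemma 18 gives $V(w)=O(w^\alpha)$. Theorem 11 gives $R(k)=O(k^{1-\alpha})$.

**Lower bound for $\beta\le b+1$.** For $0<w\le\frac12$, let $\mu_1$ put mass $1-w$ on outcome $0$, and let $\mu_2$ put mass $w$ on outcome $1$. A blank leaves the posterior unchanged, so $I_V(\mu,a)\le a^\beta V(w)$. Considering $a\le\frac12$ and $a\ge\frac12$ separately, we find
$$r(\mu,a)=(1-w)\ell_0(a)+w\ell_1(a)\ge c\max(a^{b+2},w)\ge c\,a^\beta w^\alpha .$$
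Since $r(\mu,0)>0$, the action in (1) is positive. Hence $V(w)\ge cw^\alpha$, and Theorem 11 gives $R(k)=\Omega(k^{1-\alpha})$. No multiple of $\mathrm S$ dominates $V$ near $0$, so the game is not $\lambda\mathrm S$-mixable.

**The case $\beta>b+1$.** Take $p=0$ and $q>0$, and let $x=\max(a,q)$. Considering $a\ge q/2$ and $a<q/2$ separately gives $r(0,a)+r(q,a)\ge cx^{b+2}$. Also $h_a(0,q)\le2qx^\beta$. Since $q\le x\le1$, the ratio of these quantities is at least
$$\tfrac c2\min\big(q^{-1},q^{b+1-\beta}\big)$$
for every $a$. This tends to infinity as $q\to0$. By Lemma 15, the game is not mixable for any entropy on $\Delta_2$. So $R(2)=\infty$.

**The Shannon bound for $b=0$ and $\beta=1$.** Suppose that the game is $(\lambda\mathrm S,\delta)$-mixable with two experts. Take the configuration from the lower bound with $w=T^{-2/3}$, and put $g=\lambda\mathrm S(w,1-w)$. Then
$$\delta\ge\min_a\Big[\tfrac12(a-w)^2+\tfrac12w(1-w)-ga\Big]\ge\tfrac12w(1-w)-gw-\tfrac12g^2 .$$
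For large $T$, if $\lambda\le T^{1/3}/(10\ln T)$, then $g\le\sqrt w/5$ and $\delta\ge w/4$. In either case $\lambda\ln2+T\delta=\Omega(T^{1/3}/\ln T)$. ∎

### C.8 Proof of Proposition 13

Let $\mathcal Y=\{e_1,\dots,e_k\}$ be the standard basis of $\mathbb R^k$. An action is a pair $(x,\theta)$ with $x\in\Delta_k$ and $\|\theta\|_2\le1$. The loss is $\|x-y\|_2^2$. The signal takes the values $\pm1$ and has mean $\langle\theta,y\rangle/2$.

**Two experts.** For $\mu=(wP,(1-w)Q)$, take $x=wP+(1-w)Q$, and let $\theta$ be a unit vector parallel to $P-Q$. Then $r(\mu,a)=w(1-w)\|P-Q\|_2^2$. Pinsker's inequality gives $I_{\mathrm S}(\mu,a)\ge r(\mu,a)/8$. Hence $R(2)\le8\ln2<6$.

**$k$ experts.** Let expert $j$ always recommend $(e_j,0)$, and let $T=k$. Fix a learner. Let $\mathbb P_j$ be the law of play when the outcome is always $e_j$, and let $\mathbb P_0$ be the law when the signals are fair coins. By the chain rule,
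$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=\frac1k\,\mathbb E_0\sum_{t,j}-\tfrac12\ln\big(1-\tfrac14(\theta^t_j)^2\big)\le\frac1{6k}\,\mathbb E_0\sum_t\|\theta^t\|_2^2\le\frac16 .$$
By Pinsker's and Jensen's inequalities, in every round
$$\frac1k\sum_j\mathbb E_j\,x_j^t\le\frac1k+\sqrt{\frac1{12}}<\frac45 .$$
Under $\mathbb P_j$, expert $j$ has zero loss, while the learner loses at least $(1-x_j^t)^2$. Averaged over $j$, the regret is at least $1/25$ per round. ∎

## D Bounded $c_n$, but No Constant Regret

Let $\mathcal Y=\{0,1\}$, $\mathcal A=[0,1]$ and $\rho(t)=e^{-1/t}$, with $\rho(0)=0$. Define
$$\ell_0(a)=\int_0^at\rho(t)\,dt,\qquad\ell_1(a)=\int_a^1(1-t)\rho(t)\,dt .$$
With probability $\rho(a)$, the learner sees the outcome after it has been flipped with probability $\frac13$. Otherwise it sees a blank.

**Proposition 19.** *In this game $\frac1{50n}\le c_n\le c_0\le\frac92$ for all $n\ge1$. Consequently $R(k)=\infty$ for every $k\ge2$.*

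*Proof.* We have
$$r(p,a)=\int_p^a(t-p)\rho(t)\,dt,\qquad\tfrac19\rho(a)(p-q)^2\le h_a(p,q)\le\tfrac16\rho(a)(p-q)^2 .$$
For $a=\max(p,q)$, monotonicity of $\rho$ gives $r(p,a)+r(q,a)\le\rho(a)(p-q)^2/2$. Thus $c_0\le\frac92$.

By compactness and continuity, every pair $p,q\in[0,1]$ has an action with
$$r(p,a)+4^{-n}r(q,a)\le c_n\,h_a(p,q).$$
Take $p=0$ and $q=1/n$, and consider this action.

Suppose that $a\ge1/(4n)$. Since $(t^3\rho(t))'\le4t\rho(t)$ on $[0,1]$, we have $r(0,a)\ge a^3\rho(a)/4$. This forces $c_n\ge6/(256n)\ge1/(50n)$.

Suppose instead that $a<1/(4n)$. Then
$$r(q,a)\ge\int_{q/2}^q(q-t)\rho(t)\,dt\ge\frac{e^{-2n}q^2}8,\qquad h_a(0,q)\le\frac{e^{-4n}q^2}6 .$$
This forces $c_n\ge\frac34(e^2/4)^n\ge1$.

Hence $\sum_nc_n=\infty$. The game satisfies condition (a) with $\kappa=2$, so Corollary 9 and Theorem 8 give $R(k)=\infty$. ∎
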